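\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times,enumitem,cite}

\def\bbeta{\bm{\beta}}
\def\beps{\bm{\epsilon}}
\def\by{\bm{y}}
\def\bz{\bm{z}}
\def\bu{\bm{u}}
\def\bX{\bm{X}}
\def\bU{\bm{U}}
\def\bV{\bm{V}}
\def\bI{\bm{I}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\Ekl{\mathcal{E}^{\rm kl}}
\def\Esq{\mathcal{E}^{\rm sq}}
\def\Qhat{\widehat{Q}}
\def\mm{\mathfrak{M}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{myTheorem}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myCorollary}{Corollary}

\begin{document}

\title{The Price of Decoupling for\\ Linear Inverse Problems in Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solver for an inverse problem can be trained end-to-end for one forward operator. It can also be \emph{decoupled}: a prior is learned from images alone and is later combined with the operator by Bayes' rule. Gilton, Ongie and Willett argued that decoupling suffers from the curse of dimensionality, because it estimates the whole image distribution. We determine what decoupling costs. Starting from arbitrary end-to-end methods and $n$ further images, we learn one prior without being told which operator will be used. For each operator, its posterior is as accurate in expectation as the end-to-end solver, up to an additive term of order $1/n$. No smoothness or geometric structure is assumed. For inpainting of $p$-pixel images the term is about $p\log 2/n$, and the constant is optimal for posterior estimation. For $m$ noisy linear measurements it is $mp/n$ up to a logarithm, and we prove a matching lower bound for squared error. An exponential gap does appear when data are accessed by statistical queries, as in gradient training of limited precision. We construct image distributions for which one query suffices end-to-end, for every operator with $m$ rows, whereas any decoupled learner needs exponentially many queries or exponentially fine precision.
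\end{abstract}

\section{Learning the Prior Once}

We study the recovery of a $p$-pixel image $\bbeta\in\reals^p$ from $m$ measurements $\by=\bX\bbeta+\beps$ with the help of training images. An \emph{end-to-end} method knows $\bX$ during training and learns a solver for that operator. A \emph{decoupled} method learns a model of the images and meets $\bX$ only at test time, so that one model serves for inpainting, deblurring, compressed sensing and other tasks.

Gilton, Ongie and Willett \cite[Section 2.2]{gow} motivated their Neumann networks by arguing that this flexibility is statistically expensive. A decoupled method estimates a density in $p$ dimensions. With $N$ samples and smoothness $\alpha$, the best rate for that task is $N^{-\alpha/(2\alpha+p)}$. An end-to-end method needs only a conditional density, which may involve $p'\ll p$ coordinates and can then be estimated at rate $N^{-\alpha/(2\alpha+p')}$. This comparison suggests an exponential gap in sample size. It leaves open the possibility that a poor estimate of the whole distribution still has good posteriors. We therefore ask: \emph{how many more training images are needed when the forward operator is unknown during training?}

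The difficulty is that solvers trained for different operators are usually not the posteriors of any common prior. There are also exponentially many operators, each with its own parameters to learn. We give a way to reconcile the solvers, and we prove that its cost is optimal. In particular:
\begin{itemize}[leftmargin=*]
\item One learned prior matches any $M$ end-to-end solvers, each on its own forward model, up to an expected error of $\log M/n$. This holds both for the posterior distribution and for the posterior mean, whatever the complexity of the solvers (Theorem~\ref{thm:main}).
\item One decoupled learner attains the end-to-end minimax error for every matrix $\bX$, up to $\widetilde O(mp/n)$ (Corollary~\ref{cor:linear}). With a polynomial loss, a single prior matches all the solvers at once with high probability (Theorem~\ref{thm:sim}).
\item The price for inpainting is asymptotically $p\log2/n$ (Theorem~\ref{thm:masks}). For general matrices, the term $mp/n$ is necessary (Theorem~\ref{thm:linear}).
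\item For statistical query learners the price is exponential, however the prior is represented (Theorem~\ref{thm:sq}).
\end{itemize}

\section{Previous Work}

\subsection{End-to-End}
Unrolled networks \cite{gregor}, including Neumann networks \cite{gow}, build the operator into the solver. The survey \cite{survey} classifies methods by when the operator becomes known. The rates quoted in \cite{gow} come from conditional density estimation \cite{efromovich}. We treat all such methods as black boxes, so guarantees for them in our two error measures transfer to a decoupled method.

\subsection{Decoupled}
Plug-and-play denoisers \cite{pnp} and generative priors \cite{bora} are the standard decoupled methods. Guarantees for Bayesian inference with a learned prior typically assume that the prior is close to the true distribution, for example in Wasserstein distance \cite{jalal,hosseini}. That is the assumption which is expensive in high dimension, and we do not make it. For quadratic regularizers, Alberti et al.\ \cite{alberti} show that the optimal choice does not depend on the operator, and they bound the cost of learning it. Their benchmark is the best affine estimator. Ng and Jordan \cite{ng} compare generative and discriminative training for particular parametric classifiers. Gupta et al.\ \cite{gupta} show that posterior sampling can be hard when the prior is known, whereas our lower bounds concern learning the prior.

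\subsection{Combining Conditional Models}\label{sec:combining}
Wald's complete class theorem \cite{wald} already suggests that Bayes rules lose nothing on average over a fixed distribution of operators. Dependency networks \cite{heckerman} and denoising chains \cite{bengio} define a distribution by repeatedly hiding information and resampling it. Takabatake and Akaho \cite{ta} prove that, for discrete single-coordinate resampling, the conditionals of the stationary distribution are at least as accurate as the given ones \emph{on average over the coordinates}. Lemma~\ref{lem:repair} extends this inequality to general forward models, nonstationary priors and squared error. An average over $2^p$ masks says little about any one mask, so the weights must also be learned.

For this we use the progressive mixture rule \cite{yang,catoni}. The closest antecedent of Theorem~\ref{thm:main} is defensive forecasting. There one competes with $M$ experts at a cumulative cost of order $\log M$, even if they react to the forecast \cite{vovk} or use different losses \cite{chernov}. Farina and Perdomo \cite{farina} use that method to obtain generative models that pass prescribed tests at rate $n^{-1/2}$. We also borrow stationary distributions from \cite{blum}, the replacement of a fixed point by a random iterate from \cite{zhang}, and the test-and-correct loop from multicalibration \cite{hkrr}. Omnipredictors \cite{omni} serve many losses for one observation, whereas here the observation varies.

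Our lower bounds use hidden subspaces \cite{dks}, periodic targets \cite{shamir} and the usual correlation bound for statistical queries \cite{kearns,szorenyi}. Their main new step shows that no prior, of any complexity, can serve more than a tiny fraction of the hard instances. To our knowledge, neither the upper nor the lower bounds below were known for decoupled reconstruction.

\section{Priors from End-to-End Solvers}

We first fix the learning model. We then describe a map that corrects a prior using one solver, and a learner that combines many such maps.

\subsection{Setting}
Images lie in a Borel subset $\Omega$ of the closed unit ball of $\reals^p$. A \emph{prior} is a probability measure on $\Omega$. Training images are independent draws from an unknown prior $P$. We write $D$ for Kullback--Leibler divergence, use natural logarithms, and let $C,c$ denote positive absolute constants. Conditional distributions and densities are taken in jointly measurable versions.

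A \emph{forward model} $X$ is any Markov kernel from $\Omega$ to a Euclidean space. Two families are of particular interest. A \emph{mask} $S\subset\{1,\dots,p\}$ reveals the pixels outside $S$ without noise. A \emph{matrix} $\bX\in\reals^{m\times p}$ gives $\by=\bX\bbeta+\beps$ with $\beps\sim\mathcal N(0,\bI)$, the noise level being absorbed into $\bX$.

For a prior $Q$, let $Q_X$ be the law of $\by$, let $Q(\cdot|\by)$ be the posterior, and let $f_{Q,X}(\by)$ be the posterior mean. A solver is either a conditional distribution $h(\cdot|\by)$ on $\Omega$ or a point estimate $g(\by)$ in the unit ball. Their errors are
\begin{equation}\label{eq:errors}
\Ekl_X(P,h)=\E\, D\big(P(\cdot|\by)\,\|\,h(\cdot|\by)\big),\qquad
\Esq_X(P,g)=\tfrac12\E\|g(\by)-f_{P,X}(\by)\|^2,
\end{equation}
where $\by\sim P_X$. The second is half the excess of the mean squared error over its optimal value. We write $\Ekl_X(P,Q)$ and $\Esq_X(P,Q)$ for the errors of the posterior and the posterior mean of $Q$. Both are set to $\infty$ unless $P_X\ll Q_X$.

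An \emph{end-to-end learner} receives $X$ and the training images, and returns a solver. A \emph{decoupled learner} receives only the images, and returns a prior. Either may be randomized. At test time a decoupled method only applies Bayes' rule, so it cannot store its data and retrain once $X$ is known.

\subsection{Repairing a Prior}
A \emph{task} $k$ consists of a forward model $X_k$, one of the errors \eqref{eq:errors}, denoted $\cE_k$, and a solver $h_k$ of the corresponding type. If $h_k$ is a conditional distribution, define
\begin{equation}\label{eq:repair}
T_kQ=\int h_k(\cdot|\by)\,Q_{X_k}(d\by).
\end{equation}
In words, we draw an image from $Q$, measure it, and reconstruct it with the solver. If $h_k$ is a point estimate, we use \eqref{eq:repair} with $h_k$ replaced by the tilted posterior
\begin{equation}\label{eq:tilt}
\tilde h(d\bbeta|\by)\ \propto\ \exp\big\langle h_k(\by)-f_{Q,X_k}(\by),\,\bbeta\big\rangle\;Q(d\bbeta|\by).
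\end{equation}
Any advantage of the solver over the prior then becomes an improvement of the prior.

\begin{myLemma}\label{lem:repair}
If $D(P\|Q)$ and $\cE_k(P,h_k)$ are finite, then so are $D(P\|T_kQ)$ and $\cE_k(P,Q)$, and
\[
\cE_k(P,Q)-\cE_k(P,h_k)\ \le\ D(P\|Q)-D(P\|T_kQ).
\]
\end{myLemma}

\subsection{Proposed Learner}\label{sec:learner}
Fix a countable set of tasks, positive weights $\pi_k$ that sum to one, a reference prior $\nu$, and a number of blocks $B$. Let $\bbeta_1,\dots,\bbeta_n$ be training images independent of the solvers. Start from $w_0=\pi$, and for $t=0,\dots,n$ do the following.
\begin{enumerate}
\item Set $Q_t^{(0)}=\nu$ and unroll $B$ blocks of the recursion
\[
Q_t^{(j+1)}=\sum_k w_{t,k}\,T_kQ_t^{(j)} .
\]
\item Draw $j$ uniformly from $\{0,\dots,B-1\}$. Set $Q_t=Q_t^{(j)}$ and $Q_t^+=Q_t^{(j+1)}$.
\item If $t<n$, update the weights by
\begin{equation}\label{eq:update}
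w_{t+1,k}=\frac{d(w_{t,k}T_kQ_t)}{dQ_t^+}(\bbeta_{t+1}),
\end{equation}
using versions of these densities that sum to one everywhere.
\end{enumerate}
The output is the single prior $\Qhat=Q_t$, with $t$ uniform on $\{0,\dots,n\}$. The learner simulates many forward models, but it is never told which one will be used.

\subsection{A Neumann Series for Linear Repairs}\label{sec:neumann}
When all solvers are conditional distributions, the maps $T_k$ are linear and the random choices can be removed. Let $\gamma=1/(4n)$ and $w_1=\pi$. For $t=1,\dots,n$ set
\begin{equation}\label{eq:neumann}
A_t=\sum_k\big(\gamma\pi_k+(1-2\gamma)w_{t,k}\big)T_k,\qquad
Q_t=\gamma\sum_{j=0}^\infty A_t^j\nu .
\end{equation}
The operator $A_t$ multiplies total mass by $1-\gamma$, so this Neumann series defines a prior. With $e_{t,k}=d(T_kQ_t)/dQ_t$, update $w_{t+1,k}\propto w_{t,k}(1+e_{t,k}(\bbeta_t))/2$. The output is the normalized geometric mean of the densities of $Q_1,\dots,Q_n$. We call it the \emph{Neumann prior}.

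\section{Theory}

We address three questions.
\begin{enumerate}
\item Can a decoupled learner match every end-to-end method?
\item How many extra images does this require?
\item Can it be done by training procedures that use only approximate averages over the data?
\end{enumerate}
All proofs are in the Appendix.

\subsection{Matching Every End-to-End Solver}

\begin{myTheorem}\label{thm:main}
For every $P$, every $n\ge0$ and every task $k$, the learner of Section~\ref{sec:learner} satisfies
\[
\E\,\cE_k(P,\Qhat)\ \le\ \cE_k(P,h_k)+\frac{\log(1/\pi_k)}{n+1}+\frac{D(P\|\nu)}{B}.
\]
\end{myTheorem}

The idea is that the divergence from $P$ can fall by at most $D(P\|\nu)$ over $B$ blocks, so a typical block gains almost nothing. The learned mixture of repairs is nearly as good as each single repair. Hence no single repair gains much, and by Lemma~\ref{lem:repair} no solver is much better than the posterior. The divergence $D(P\|\Qhat)$ itself may remain very large.

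The last term costs computation but no data. Call a class $\cP$ of priors \emph{bounded} if $\sup_{P\in\cP}D(P\|\nu)<\infty$ for some $\nu$. On a bounded class the last term can be made as small as we like. The class of \emph{all} distributions on digital images of a given bit depth is bounded, as is any class with uniformly bounded densities.

Giving equal weight to both errors on all $2^p$ masks yields the following.

\begin{myCorollary}\label{cor:masks}
For each mask $S$ and each of the two errors, let $h_S$ be trained on $N$ images by any end-to-end method. One decoupled learner using $N+n$ images satisfies, for every $P$, every $S$ and both errors,
\[
\E\,\cE_S(P,\Qhat)\ \le\ \E\,\cE_S(P,h_S)+\frac{(p+1)\log2}{n+1}+\frac{D(P\|\nu)}B .
\]
\end{myCorollary}

Inpainting is the example used in \cite{gow}. Our errors are on a squared scale, where the conditional rate reads $N^{-2\alpha/(2\alpha+p')}$. Whenever an end-to-end method attains this rate, the decoupled learner with $n=N$ attains it too, up to an additive $O(p/N)$. The mask that hides every pixel is included, so $\Qhat$ is also nearly as good a density estimate as any generative model we choose to supply.

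Next, let $\mm_N(\cP,X)$ be the end-to-end minimax error with $N$ images: the infimum over end-to-end learners of $\sup_{P\in\cP}\E\,\cE_X(P,h)$.

\begin{myCorollary}\label{cor:linear}
Let $\cP$ be bounded and $n\ge1$. There is one decoupled learner using $N+n$ images such that, for every $m$, every $\bX\in\reals^{m\times p}$ and both errors,
\[
\sup_{P\in\cP}\E\,\cE_{\bX}(P,\Qhat)\ \le\ \mm_N(\cP,\bX)+\frac{C\,mp\,\log\big(2nm(1+\|\bX\|)\big)}{n}.
\]
\end{myCorollary}

These bounds hold in expectation for each operator, which is the criterion applied to the end-to-end learners. One can also ask that the realized prior be good for all tasks at once.

\begin{myTheorem}\label{thm:sim}
Let $n\ge2$, $\delta\in(0,1)$ and $D(P\|\nu)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If all tasks use $\Ekl$, then with probability at least $1-\delta$ the Neumann prior satisfies
\[
\cE_k(P,\Qhat)\le\cE_k(P,h_k)+\frac{12}{n}\log^2\frac{4n}{\delta\pi_k}\qquad\text{for all }k.
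\]
\item Suppose there are $M$ tasks, all using $\Esq$, and a number $H\ge\max\{1,D(P\|\nu)\}$ is known. Then a decoupled learner satisfies, with probability at least $1-\delta$,
\[
\cE_k(P,\Qhat)\le\cE_k(P,h_k)+C\sqrt{\frac{H\log(2Mn/\delta)}{n}}\qquad\text{for all }k.
\]
\end{enumerate}
\end{myTheorem}

For 8-bit images we may take $H=8p\log2$. The extra sample size for all $2^p$ masks is then polynomial in $p$ in both parts.

\subsection{The Price Is Necessary}
From here on, $\Omega$ is the whole unit ball. In the lower bounds the decoupled learner knows the class $\cP$ and may output any prior on $\Omega$, inside or outside the class.

\begin{myTheorem}\label{thm:masks}
Consider $\Ekl$, and let $p\to\infty$ with $n\ge p$. There are a bounded class $\cP$ and a family $\mathcal C$ of masks such that:
\begin{enumerate}[label=(\alph*)]
\item $\max_{S\in\mathcal C}\mm_0(\cP,S)=o(1/n)$;
\item for every decoupled learner using $n$ images, some $P\in\cP$ and $S\in\mathcal C$ satisfy
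\[
\E\,\Ekl_S(P,\Qhat)\ge(1-o(1))\,\frac{p\log 2}{n}.
\]
\end{enumerate}
\end{myTheorem}

Thus Corollary~\ref{cor:masks} has the right leading constant. The next theorem shows that Corollary~\ref{cor:linear} is sharp up to its logarithm.

\begin{myTheorem}\label{thm:linear}
Consider $\Esq$. There is $c>0$ such that, whenever $m\le p/20$ and $mp\le n\le e^{cm}$, some bounded class $\cP$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\mm_N(\cP,\bX)\le1/(N+1)$ for every $\bX\in\reals^{m\times p}$ and every $N\le n$.
\item For every decoupled learner using $n$ images, some $P\in\cP$ and $\bX\in\reals^{m\times p}$ with $\|\bX\|\le p^5$ satisfy $\E\,\Esq_{\bX}(P,\Qhat)\ge c\,mp/n$.
\end{enumerate}
\end{myTheorem}

In the hard class, one pixel depends on the others through a hidden $m$-dimensional projection. A given operator can detect at most one of the candidate projections, so an end-to-end learner has a single hypothesis to test. A decoupled learner faces $e^{\Theta(mp)}$ candidates. At the relevant resolution a prior has only $e^{O(p\log n)}$ degrees of freedom, which is too few to prepare for all of them.

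\subsection{An Exponential Gap for Statistical Queries}
A \emph{statistical query} of tolerance $\tau$ is a function $\phi:\Omega\to[-1,1]$, and a valid answer is any number within $\tau$ of $\E_P\phi$ \cite{kearns}. A statistical query learner makes adaptive queries in place of seeing images. This covers gradient training with any architecture and any per-image loss, such as denoising or likelihood, when per-image gradient coordinates are bounded by one and their means are known only to accuracy $\tau$.

\begin{myTheorem}\label{thm:sq}
Consider $\Esq$. There is $c>0$ such that, whenever $m\le p/20$ and $mp\le e^{cm}$, some bounded class $\cP$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\bX\in\reals^{m\times p}$, an end-to-end learner making one query of tolerance $\tau$ has error at most $2\tau+e^{-cm}$ for all $P\in\cP$.
\item For every decoupled learner making at most $e^{cmp}$ queries of tolerance $e^{-cm}$, there are $P\in\cP$, a rule for giving valid answers, and $\bX\in\reals^{m\times p}$ with $\|\bX\|\le p^5$, such that $\E\,\Esq_{\bX}(P,\Qhat)\ge1/80$.
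\end{enumerate}
\end{myTheorem}

With $m$ proportional to $p$, a decoupled learner therefore needs $e^{\Omega(p^2)}$ queries or tolerance $e^{-\Omega(p)}$ to reach small constant error. An end-to-end learner needs one query of constant tolerance.

\section{Discussion and Conclusions}

Learning a prior for inverse problems does not require learning the image distribution accurately. The statistical price of not knowing the operator is the length of its description divided by the number of extra images. In this sense the curse of dimensionality anticipated in \cite{gow} is avoidable. The case for end-to-end training survives for another reason: the operator tells the learner which features of the data to examine, and finding them without it can take exponentially many queries.

The results have limits. Our learners enumerate solvers and assume exact posterior inference, so they are not practical algorithms. The lower bounds use constructed distributions and make no claim about natural images. We do not know whether the rates in Theorem~\ref{thm:sim} are sharp, or whether the factor $mp$ in Corollary~\ref{cor:linear} is needed for $\Ekl$. It would also be useful to identify families of operators for which a helpful repair can be found efficiently.

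\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:repair}}
Write $X=X_k$. The joint laws of $(\bbeta,\by)$ under $P$ and $Q$ have divergence $D(P\|Q)$, because they share the forward model. Conditioning on $\by$ gives
\begin{equation}\label{eq:chain}
D(P\|Q)=D(P_X\|Q_X)+\Ekl_X(P,Q).
\end{equation}
Let $h$ be a conditional distribution and let $Q'$ be the image marginal of $Q_X(d\by)h(d\bbeta|\by)$. Data processing and the chain rule give $D(P\|Q')\le D(P_X\|Q_X)+\Ekl_X(P,h)$. If $\Ekl_X(P,h)$ is finite, subtraction yields
\begin{equation}\label{eq:gain}
\Ekl_X(P,Q)-\Ekl_X(P,h)\le D(P\|Q)-D(P\|Q').
\end{equation}
This proves the lemma for $\Ekl$.

For $\Esq$, write $f=f_{Q,X}(\by)$ and $g=h_k(\by)$. Under $Q(\cdot|\by)$, the variable $\langle g-f,\bbeta-f\rangle$ has mean zero and lies in an interval of length $2\|g-f\|$. By Hoeffding's lemma, the tilt \eqref{eq:tilt} satisfies
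\[
\log\frac{d\tilde h(\cdot|\by)}{dQ(\cdot|\by)}(\bbeta)\ \ge\ \langle g-f,\bbeta-f\rangle-\tfrac12\|g-f\|^2
=\tfrac12\|\bbeta-f\|^2-\tfrac12\|\bbeta-g\|^2 .
\]
The left side is bounded, and its mean under $P$ is $\Ekl_X(P,Q)-\Ekl_X(P,\tilde h)$. The right side has mean $\Esq_X(P,Q)-\Esq_X(P,h_k)$. Apply \eqref{eq:gain} with $h=\tilde h$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:masks}}
Fix $k$. We may assume that $D(P\|\nu)$ and $\cE_k(P,h_k)$ are finite. For the analysis only, draw one more image and use it to define $w_{n+1}$ by \eqref{eq:update}.

Suppose $w_{t,k}>0$. Since $Q_t^{(j+1)}\ge w_{t,k}T_kQ_t^{(j)}$, Lemma~\ref{lem:repair} and induction on $j$ show that all $D(P\|Q_t^{(j)})$ and $D(P\|T_kQ_t^{(j)})$ are finite. In particular $P\ll T_kQ_t\ll Q_t^+$, so $w_{t+1,k}>0$ almost surely. Thus $L_t=\log(1/w_{t,k})$ is finite and nonnegative for every $t$.

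Given the past and the index $j$ drawn in round $t$, the mean of $L_t-L_{t+1}$ is $D(P\|Q_t^+)-D(P\|T_kQ_t)$. Lemma~\ref{lem:repair} therefore gives
\[
\cE_k(P,Q_t)+\E[L_{t+1}\mid\text{past},j]\le\cE_k(P,h_k)+L_t+D(P\|Q_t^{(j)})-D(P\|Q_t^{(j+1)}).
\]
Averaged over $j$, the last difference telescopes to at most $D(P\|\nu)/B$. Hence
\[
\E\,\cE_k(P,Q_t)+\E L_{t+1}\le\cE_k(P,h_k)+\E L_t+D(P\|\nu)/B,
\]
and all these expectations are finite by induction. Sum over $t=0,\dots,n$, use $L_0=\log(1/\pi_k)$ and $L_{n+1}\ge0$, and divide by $n+1$.

For Corollary~\ref{cor:masks}, train all $2^{p+1}$ solvers on the same $N$ images and apply the theorem conditionally on the solvers. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}
We use an elementary \emph{tilting bound}. If $|u-u'|\le s$ on $\Omega$, then the priors proportional to $e^uQ$ and $e^{u'}Q$ have log normalizers within $s$ of each other, and means within $s$ of each other. For the means, interpolate linearly between $u$ and $u'$. The derivative of the mean is the covariance of $\bbeta$ with $u'-u$, whose norm is at most $s$.

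Let $\bX,\bX'$ have norm at most $L$, with $\|\bX-\bX'\|\le\rho$. At $\by=\bX\bbeta+\beps$, the posterior of any prior is its tilt by
\[
u_{\bX}(\bbeta')=\langle\beps,\bX(\bbeta'-\bbeta)\rangle-\tfrac12\|\bX(\bbeta'-\bbeta)\|^2 .
\]
For the same $(\bbeta,\beps)$ we have $|u_{\bX}-u_{\bX'}|\le s:=2\rho\|\beps\|+4L\rho$. So replacing $\bX$ by $\bX'$ moves the posterior means of $P$ and $Q$ by at most $s$ each, and changes $\Esq$ by at most $4\E s$. It changes
\[
D(P_{\bX}\|Q_{\bX})=\E\Big[\log\int e^{u_{\bX}}dP-\log\int e^{u_{\bX}}dQ\Big]
\]
by at most $2\E s$. Together with \eqref{eq:chain}, this gives, for both errors and all $P,Q$,
\begin{equation}\label{eq:stable}
\cE_{\bX}(P,Q)\le\cE_{\bX'}(P,Q)+16\rho(L+\sqrt m).
\end{equation}

For integers $m,L\ge1$, put $\rho=1/(n(L+\sqrt m))$. Partition the $m\times p$ matrices with $L-1\le\|\bX\|<L$ into $K_{m,L}\le(1+4L/\rho)^{mp}$ cells of diameter at most $\rho$. For each cell and each error, choose $\bX'$ in the cell whose minimax error is within $1/n$ of the infimum over the cell. Choose also an end-to-end learner for $\bX'$ that is within $1/n$ of minimax, and train it on the first $N$ images. Give this task weight $[2m(m+1)L(L+1)K_{m,L}]^{-1}$. Apply Theorem~\ref{thm:main} with $B\ge n\sup_{P\in\cP}D(P\|\nu)$, and then \eqref{eq:stable}. \qed

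\subsection{Proof of Theorem~\ref{thm:sim}}
\emph{Part (a).} By \eqref{eq:neumann}, $Q_t=\gamma\nu+A_tQ_t$. Hence $D(P\|Q_t)<\infty$, and we can choose versions with
\[
e_{t,k}\le4n/\pi_k,\qquad\sum_kw_{t,k}e_{t,k}\le(1-2\gamma)^{-1}.
\]
Fix a task with finite solver error. Put $u_t=\frac12\log e_{t,k}$, which is finite $P$-almost surely, and
\[
Z_t=\log\frac{1+e_{t,k}}2=u_t+\log\cosh u_t .
\]
The normalizers in the $n$ weight updates have product at most $(1-2\gamma)^{-n}\le2$. Since $w_{n+1,k}\le1$, we get $\sum_tZ_t(\bbeta_t)\le\log(2/\pi_k)$.

Let $b=\frac12\log(4n/\pi_k)\ge1$ and $\lambda=1/(10b)$. If $u_t\le0$, then $|Z_t|\le\min\{|u_t|,\log2\}$. If $0\le u_t\le b$, then $0\le Z_t\le2u_t$. Since $\log\cosh u\ge0.4\min\{u^2,|u|\}$, both cases give $\lambda Z_t^2\le\log\cosh u_t$. Therefore
\[
e^{-\lambda Z_t}\le1-\lambda Z_t+\lambda^2Z_t^2\le1-\lambda u_t .
\]
It follows that the products of $\exp(\lambda\E_Pu_t-\lambda Z_t(\bbeta_t))$ form a supermartingale. By Markov's inequality, with probability at least $1-\delta\pi_k$,
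\[
\sum_t\E_Pu_t\le\log(2/\pi_k)+10b\log\frac1{\delta\pi_k}\le6\log^2\frac{4n}{\delta\pi_k}.
\]
Lemma~\ref{lem:repair} gives $\cE_k(P,Q_t)-\cE_k(P,h_k)\le2\E_Pu_t$. A union bound proves the claim with $\frac1n\sum_t\cE_k(P,Q_t)$ in place of $\cE_k(P,\Qhat)$.

To pass to $\Qhat$, let $\mu=\frac1n\sum_tQ_t$, $q_t=dQ_t/d\mu$ and $q=\prod_tq_t^{1/n}$. Then $\gamma\,d\nu/d\mu\le q\le1$, so $\Qhat\propto q\mu$ is well defined and $\Qhat\ge\gamma\nu$. For any forward model, H\"older's inequality gives
\[
\frac{q(\bbeta)}{\E_\mu[q|\by]}\ge\prod_t\Big(\frac{q_t(\bbeta)}{\E_\mu[q_t|\by]}\Big)^{1/n}.
\]
These ratios are the posterior densities of $\Qhat$ and $Q_t$ with respect to $\mu(\cdot|\by)$. Taking logarithms and means under $P$ gives $\cE_k(P,\Qhat)\le\frac1n\sum_t\cE_k(P,Q_t)$.

\emph{Part (b).} Let $\ell=\log(2Mn/\delta)$. Since $\Esq\le2$ at $Q=\nu$, we may assume $n\ge H\ell$. Split the data into $R=\lceil\sqrt{Hn/\ell}\,\rceil\le n$ batches of size $\lfloor n/R\rfloor$, and set $\eta=C_1R\ell/n$ for a large constant $C_1>2$. Start from $Q=\nu$.

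In each round take a fresh batch and simulate its measurements for every task. With $f=f_{Q,X_k}(\by)$ and $g=h_k(\by)$, put
\[
u=\tfrac12\|\bbeta-f\|^2-\tfrac12\|\bbeta-g\|^2,\qquad v=\|f-g\|^2 .
\]
Let $\hat s_k$ be the batch average of $s=u+v/8$. We have $v\le4$ and $|u|\le2\sqrt v$, so $s^2\le6v$. By Bernstein's inequality, with probability at least $1-\delta$, we have $|\hat s_k-\E s|\le\E v/8+\eta$ for all tasks and rounds.

If every $\hat s_k\le2\eta$, output $Q$. Then $\cE_k(P,Q)-\cE_k(P,h_k)=\E u\le3\eta$ for every $k$. Otherwise take a task with $\hat s_k>2\eta$, so that $\E(u+v/4)\ge\eta$. Its midpoint solver $(f+g)/2$ improves on $f$ by $\E(u/2+v/8)\ge\eta/2$. Repair $Q$ with that solver. By Lemma~\ref{lem:repair}, $D(P\|Q)$ falls by at least $\eta/2$. Since $R\eta/2>H$, the procedure stops within $R$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:masks}}
\emph{Construction.} Put $d=p-1$, $\kappa=\lceil d^{1/2}\rceil$ and $K=\lceil\exp(d^{3/4})\rceil$. Greedily choose a family $\mathcal C$ of $\lfloor d/2\rfloor$-subsets of $\{1,\dots,d\}$ with $|S\setminus S'|\ge d^{3/4}$ for $S\ne S'$. Each choice rules out at most $(d+1)^{2d^{3/4}}$ sets, so $M=|\mathcal C|$ satisfies $\log M=(1-o(1))p\log2$. Set
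\[
r=\Big\lfloor\frac{\log M}{\log(d^\kappa K)}\Big\rfloor-1,\qquad\rho=\frac{r-r^{2/3}}n .
\]
Then $r=\Theta(p^{1/4})$ and $r\log K=(1-o(1))p\log2$.

For a nonempty $W\subset\{1,\dots,d\}$, a function $\xi:\mathcal C\to\{1,\dots,K\}$ and $v\in\{1,\dots,K\}$, define an image $\bbeta(W,\xi,v)$ as follows. The pixels in $W$ equal $v$, the last pixel is a nonzero number that identifies $(W,\xi)$, and all other pixels vanish. Rescale these finitely many images by a common factor so that they lie in the unit ball.

The distribution $P_S$, for $S\in\mathcal C$, gives the zero image with probability $1-\rho$. Otherwise it draws $\kappa$ independent uniform ranks in $\{1,\dots,\lfloor d/2\rfloor\}$ and lets $W$ consist of the elements of $S$ with those ranks. It then draws $\xi$ uniformly and outputs $\bbeta(W,\xi,\xi(S))$. The class $\cP=\{P_S\}$ is finite, hence bounded. Under $P_S$ the last pixel determines the image, so the true posterior for every mask in $\mathcal C$ is a point mass.

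\emph{Part (a).} The mask $S'\in\mathcal C$ reveals a nonzero image unless $W\subset S'$. In that case let the solver choose $v=\xi(S')$ with probability $1-\delta$, and a uniform $v$ otherwise, where $\delta=\exp(-2d^{1/4})$. Under $P_{S'}$ its error is at most $-\rho\log(1-\delta)$. Under $P_S$ with $S\ne S'$, a nonzero image has $W\subset S'$ with probability at most $(1-2d^{-1/4})^\kappa\le\delta$. The error is then at most $\rho\delta\log(K/\delta)$. Both bounds are $o(1/n)$.

\emph{Part (b).} Let $S$ be uniform on $\mathcal C$, and use the distribution $P_S$ with the mask $S$. When $W\subset S$, the $K$ images $\bbeta(W,\xi,\cdot)$ give the same measurement. Let $q(\cdot|W,\xi)$ be $\Qhat$ conditioned on these images, or the uniform law if they have no mass. Then
\begin{equation}\label{eq:cross}
\Ekl_S(P_S,\Qhat)\ge\rho\,\E_{W,\xi}\big[-\log q(\xi(S)|W,\xi)\big],
\end{equation}
where the left side is infinite if $\Qhat$ misses an atom of $P_S$.

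By Chebyshev's inequality, at most $r$ training images are nonzero with probability $1-o(1)$. Condition on which images are nonzero, assuming there are at most $r$. Condition also on their ranks and functions $\xi$, on the ranks of the test image, and on the learner's randomness. All of these are independent of $S$.

The training set and the test set $W$ are now functions of $S$, and together they take at most $(d^\kappa K)^rd^\kappa\le M/K$ values. Given their values, $S$ is uniform on a level set $\mathcal A$, and $\E(1/|\mathcal A|)\le1/K$. Let $S'$ be a second, conditionally independent draw from $\mathcal A$. The test function $\xi$ is independent of $(S,S')$, so $\Pr(\xi(S)=\xi(S'))\le2/K$. By Jensen's inequality, the conditional entropy of $\xi(S)$ given $(\mathcal A,\xi)$ is at least $\log(K/2)$.

The distribution $q(\cdot|W,\xi)$ is determined by $(\mathcal A,\xi)$, and cross-entropy is at least entropy. So the mean of \eqref{eq:cross} is at least $(1-o(1))\rho\log(K/2)=(1-o(1))p\log2/n$. \qed

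\subsection{Proof of Theorems~\ref{thm:linear} and~\ref{thm:sq}}
Both theorems use one construction with an amplitude $a\in[n^{-1/2},1]$. For Theorem~\ref{thm:sq}, set $n=mp$. Since $cm\ge\log20$, taking $c$ small makes $m$, $p$ and $n$ as large as needed. Call a quantity \emph{negligible} if it is $O(e^{-c_0m})$, with absolute constants that do not depend on $c$. For small $c$, each negligible quantity below is at most $e^{-5cm}\le n^{-5}$.

For $\bu\in\reals^m$, define the phase $\theta(\bu)=\|\bu\|^2\bmod2\pi$.

\begin{myLemma}\label{lem:phase}
Let $\bu\in\reals^m$ be Gaussian with any mean and with covariance $\bm\Sigma\preceq2\bI$, where $\tr\bm\Sigma\ge m/8$. Then the total variation distance from $\theta(\bu)$ to the uniform law is negligible.
\end{myLemma}
\begin{proof}
At least $m/32$ of the eigenvalues $\lambda_i$ of $\bm\Sigma$ are at least $1/16$. Diagonalizing and evaluating the Gaussian integral gives
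\[
\big|\E e^{\mathrm ij\|\bu\|^2}\big|\le\prod_i(1+4j^2\lambda_i^2)^{-1/4}\le(1+j^2/64)^{-m/128}.
\]
The sum of these Fourier coefficients over integers $j\ne0$ is negligible.
\end{proof}

\paragraph{The hard class.}
Let $d=p-1$ and $M=\lceil e^{mp/500}\rceil$. There is a set $\mathcal U$ of $M$ matrices in $\reals^{m\times d}$ with orthonormal rows such that
\begin{equation}\label{eq:packing}
\|\bU\bV^\top\|_F^2\le m/4\qquad\text{for distinct }\bU,\bV\in\mathcal U.
\end{equation}
To see this, recall that a function on $SO(d)$ that is 1-Lipschitz in the Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-(d-2)t^2/24}$ \cite[Theorem 5.17]{meckes}. If $\bV$ consists of $m$ rows of a Haar matrix, then $\|\bU\bV^\top\|_F$ is such a function, with mean at most $m/\sqrt d\le\sqrt m/4$. So \eqref{eq:packing} fails with probability at most $e^{-(d-2)m/384}$, and a greedy choice gives $\mathcal U$.

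Divide $[0,\pi)$ into $J=mp$ equal intervals. For $s\in\{\pm1\}^J$, let $\zeta_s$ equal $s_j$ on the $j$th interval, and extend it by $\zeta_s(\theta+\pi)=-\zeta_s(\theta)$. Every $\zeta_s$ has mean zero on the circle. Each $\bU$ receives a sign vector $s_{\bU}$, to be chosen in Lemma~\ref{lem:fit}. Put $\chi_{\bU}(\bz)=\zeta_{s_{\bU}}(\theta(\bU\bz))$.

Let $\bz\sim\mathcal N(0,\bI_d)$ and $\bar\bz=\bz\,1\{\|\bz\|\le2\sqrt d\}$. The probability that $\bar\bz\ne\bz$ is at most $e^{-d/2}$, which is negligible. Let $b$ be an independent uniform sign, and let $P_0$ be the law of
\[
\bbeta=\Big(\frac{\bar\bz}{4\sqrt d},\ \frac b2\Big).
\]
Let $P_{\bU}$ have density $1+ab\chi_{\bU}(\bar\bz)$ with respect to $P_0$, and let $\cP=\{P_{\bU}:\bU\in\mathcal U\}$. The law of $\bar\bz$ is the same under all these distributions. Comparison with the chi-squared divergence gives $D(P_{\bU}\|P_0)\le a^2$.

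\begin{myLemma}\label{lem:two}
For any choice of signs and any $\bX\in\reals^{m\times p}$, there are two point estimates such that, for every $P\in\cP$, one of them has negligible error.
\end{myLemma}
\begin{proof}
Choose $\bV\in\reals^{m\times d}$ with orthonormal rows whose span contains the rows of the first $d$ columns of $\bX$. By \eqref{eq:packing}, the projections $\bU^\top\bU$ are at squared Frobenius distance at least $3m/2$ from one another. So at most one $\bU_*\in\mathcal U$ has $\|\bU_*^\top\bU_*-\bV^\top\bV\|_F^2<3m/8$. We use $f_0=f_{P_0,\bX}$ and $f_*=f_{P_{\bU_*},\bX}$, with $f_*=f_0$ if there is no such $\bU_*$.

It remains to bound the error of $f_0$ under any other $P_{\bU}$. The covariance of $\bU\bz$ given $\bV\bz$ has trace $\frac12\|\bU^\top\bU-\bV^\top\bV\|_F^2\ge3m/16$. Conditioning on one more linear functional of $\bz$ lowers the trace by at most one. Put
\[
\Delta=\tfrac12\|\bbeta-f_0(\by)\|^2-\tfrac12\|\bbeta-f_{P_{\bU},\bX}(\by)\|^2\in[-2,2].
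\]
Since $f_0$ is optimal under $P_0$, we have $\E_{P_0}\Delta\le0$. Thus
\[
\Esq_{\bX}(P_{\bU},f_0)=\E_{P_{\bU}}\Delta\le a\,\E_{P_0}[b\chi_{\bU}(\bar\bz)\Delta].
\]
Replace $\bar\bz$ by $\bz$ everywhere in the last expectation, and clip $\Delta$ to $[-2,2]$. This changes the expectation negligibly. Given $(\bV\bz,b,\beps)$, the measurement is fixed, and $\Delta$ depends on $\bz$ through one further linear functional. Condition on that functional too. By Lemma~\ref{lem:phase}, the conditional mean of $\chi_{\bU}(\bz)$ is negligible.
\end{proof}

\paragraph{The end-to-end bounds.}
Apply Theorem~\ref{thm:main} to the two solvers of Lemma~\ref{lem:two}, with $\nu=P_0$ and $B$ large, and return the posterior mean. This gives $\mm_N(\cP,\bX)\le\log2/(N+1)+n^{-5}$, which proves Theorem~\ref{thm:linear}(a).

For Theorem~\ref{thm:sq}(a), query $\phi(\bbeta)=\frac14\E_{\beps}[\|\bbeta-f_0(\by)\|^2-\|\bbeta-f_*(\by)\|^2]$. The answer determines the difference between the two errors to within $2\tau$. Choose the solver that appears better.

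\paragraph{No prior serves many instances.}
Let $\sigma=p^{-4}$ and $\bX_{\bU}=4\sqrt d\,\sigma^{-1}[\bU\ \ 0]$. Then $\|\bX_{\bU}\|\le p^5$ and $\sigma\by=\bU\bar\bz+\sigma\beps$. The law of $\by$ does not depend on the signs or on the member of $\cP$. Write $\|\cdot\|_{\bU}$ for its $L^2$ norm. Let $F_{Q,\bU}$ be twice the last coordinate of $f_{Q,\bX_{\bU}}$, and let $G_s(\by)=\zeta_s(\theta(\sigma\by))$.

We first identify the optimal estimate. The difference $\|\sigma\by\|^2-\|\bU\bar\bz\|^2$ has mean absolute value at most $2\sigma\sqrt m+\sigma^2m\le p^{-7/2}$. Its absolute value therefore exceeds $p^{-3}$ with probability at most $p^{-1/2}$. By Lemma~\ref{lem:phase}, $\theta(\bU\bar\bz)$ lies within $p^{-3}$ of one of the $2J$ interval endpoints with probability $O(1/p)$. Hence $G_{s_{\bU}}(\by)=\chi_{\bU}(\bar\bz)$ except with probability $O(p^{-1/2})$. Since $F_{P_{\bU},\bU}=a\,\E[\chi_{\bU}(\bar\bz)|\by]$, it follows that $\|F_{P_{\bU},\bU}-aG_{s_{\bU}}\|_{\bU}\le a/20$.

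Say that $Q$ \emph{fits} $\bU$ if $\|F_{Q,\bU}-aG_{s_{\bU}}\|_{\bU}\le a/2$. If $Q$ does not fit $\bU$, then
\begin{equation}\label{eq:miss}
\Esq_{\bX_{\bU}}(P_{\bU},Q)\ge\tfrac18(a/2-a/20)^2\ge a^2/40 .
\end{equation}

\begin{myLemma}\label{lem:fit}
The signs can be chosen so that every prior on the unit ball fits at most $\sqrt M$ members of $\mathcal U$.
\end{myLemma}
\begin{proof}
We first discretize the priors. The event $\|\beps\|\le n^2$ has probability at least $1-n^{-2}$. On it, the log-likelihood $\bbeta'\mapsto-\frac12\|\by-\bX_{\bU}\bbeta'\|^2$ is $\Lambda$-Lipschitz on the ball, with $\Lambda=3n^{10}$.

Move the mass of $Q$ to a $1/(n\Lambda)$-net of the ball with at most $(3n\Lambda)^p$ points. By the tilting bound of Section~\ref{app:linear}, the posterior mean moves by at most $2/n$ on this event. Next, round the weights to an $\ell^1$-net of the simplex of radius $e^{-2\Lambda}/n$. The likelihood varies by a factor of at most $e^{2\Lambda}$ over the ball, so the mean moves by at most $2/n$ again. We obtain a finite set $\mathcal Q$ of priors, independent of the signs, with
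\[
\log|\mathcal Q|\le(3n\Lambda)^p\log(3ne^{2\Lambda})\le n^{13p}\le e^{13cmp}<\lfloor\sqrt M\rfloor .
\]
For every $Q$, some $Q'\in\mathcal Q$ has $\|F_{Q,\bU}-F_{Q',\bU}\|_{\bU}\le12/n\le a/10$ for all $\bU$.

Now draw the $s_{\bU}$ independently and uniformly. Fix $Q'\in\mathcal Q$ and $\bU$, and consider the vectors $s$ with
\begin{equation}\label{eq:close}
\|F_{Q',\bU}-aG_s\|_{\bU}\le0.6\,a .
\end{equation}
Any two of them satisfy $\|G_s-G_{s'}\|_{\bU}\le1.2$, that is, $\Pr(G_s\ne G_{s'})\le0.36$. By Lemma~\ref{lem:phase}, $\theta(\sigma\by)$ is negligibly far from uniform, so $s$ and $s'$ differ in at most $0.4J$ places. By Hoeffding's inequality, $s_{\bU}$ satisfies \eqref{eq:close} with probability at most $e^{-J/50}\le1/(eM)$.

By independence, the probability that this happens for at least $\ell=\lfloor\sqrt M\rfloor$ matrices is at most $M^\ell(eM)^{-\ell}=e^{-\ell}$. Since $|\mathcal Q|e^{-\ell}<1$, some choice of signs avoids this for all $Q'$. Finally, if $Q$ fits $\bU$, then its approximation $Q'$ satisfies \eqref{eq:close} with $s=s_{\bU}$.
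\end{proof}

\paragraph{Proof of Theorem~\ref{thm:linear}(b).}
Take $a^2=\log M/(8n)$, which lies in $[1/n,1]$. Draw $\bU$ uniformly and train on $P_{\bU}$. The mutual information between $\bU$ and $\Qhat$ is at most $na^2=\frac18\log M$. If the two were independent, $\Qhat$ would fit $\bU$ with probability at most $M^{-1/2}$. Data processing for this event gives
\[
\Pr(\Qhat\text{ fits }\bU)\cdot\tfrac12\log M\le\tfrac18\log M+\log2 .
\]
So the probability of a fit is at most $1/2$. By \eqref{eq:miss}, the average error is at least $a^2/80\ge c\,mp/n$. \qed

\paragraph{Proof of Theorem~\ref{thm:sq}(b).}
Take $a=1$ and $\tau=e^{-cm}$. The functions $\psi_{\bU}=b\chi_{\bU}(\bar\bz)$ have unit norm in $L^2(P_0)$. For distinct $\bU,\bV\in\mathcal U$, replace $\bar\bz$ by $\bz$ and condition on $\bV\bz$. Then \eqref{eq:packing} and Lemma~\ref{lem:phase} show that $|\langle\psi_{\bU},\psi_{\bV}\rangle|$ is negligible, hence at most $\tau^2/2$.

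For a query $\phi$ we have $\E_{P_{\bU}}\phi-\E_{P_0}\phi=\langle\phi,\psi_{\bU}\rangle$. Suppose this exceeds $\tau$ in absolute value for $r$ matrices. Summing with the appropriate signs and applying Cauchy--Schwarz gives $r^2\tau^2\le r+r^2\tau^2/2$. Thus $r\le2/\tau^2$.

Answer each query by $\E_{P_0}\phi$ whenever that is valid, and by the true mean otherwise. Fix the learner's randomness, and let $Q^*$ be its output when every answer is $\E_{P_0}\phi$. The run under $P_{\bU}$ is identical for all but $2e^{cmp+2cm}$ matrices $\bU$, and $Q^*$ fits at most $\sqrt M$ matrices. For small $c$ these two numbers sum to at most $M/2$. By \eqref{eq:miss}, the error averaged over $\bU$ and over the learner's randomness is at least $1/80$. \qed

\begin{thebibliography}{99}\small
\bibitem{gow} D.~Gilton, G.~Ongie, and R.~Willett, ``Neumann networks for linear inverse problems in imaging,'' arXiv:1901.03707, 2019.
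\bibitem{gregor} K.~Gregor and Y.~LeCun, ``Learning fast approximations of sparse coding,'' ICML, 2010.
\bibitem{survey} G.~Ongie, A.~Jalal, C.~Metzler, R.~Baraniuk, A.~Dimakis, and R.~Willett, ``Deep learning techniques for inverse problems in imaging,'' arXiv:2005.06001, 2020.
\bibitem{efromovich} S.~Efromovich, ``Conditional density estimation in a regression setting,'' \emph{Ann. Statist.}, vol.~35, 2007.
\bibitem{pnp} S.~Venkatakrishnan, C.~Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' GlobalSIP, 2013.
\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~Dimakis, ``Compressed sensing using generative models,'' ICML, 2017.
\bibitem{jalal} A.~Jalal, S.~Karmalkar, A.~Dimakis, and E.~Price, ``Instance-optimal compressed sensing via posterior sampling,'' ICML, 2021.
\bibitem{hosseini} B.~Hosseini and Z.~Huang, ``Error analysis of Bayesian inverse problems with generative priors,'' arXiv:2601.17374, 2026.
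\bibitem{alberti} G.~Alberti, E.~De~Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria, ``Learning the optimal Tikhonov regularizer for inverse problems,'' NeurIPS, 2021.
\bibitem{ng} A.~Ng and M.~Jordan, ``On discriminative vs.\ generative classifiers: A comparison of logistic regression and naive Bayes,'' NIPS, 2001.
\bibitem{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun, ``Diffusion posterior sampling is computationally intractable,'' ICML, 2024.
\bibitem{wald} A.~Wald, \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{heckerman} D.~Heckerman, D.~Chickering, C.~Meek, R.~Rounthwaite, and C.~Kadie, ``Dependency networks for inference, collaborative filtering, and data visualization,'' \emph{JMLR}, vol.~1, 2000.
\bibitem{bengio} Y.~Bengio, L.~Yao, G.~Alain, and P.~Vincent, ``Generalized denoising auto-encoders as generative models,'' NIPS, 2013.
\bibitem{ta} K.~Takabatake and S.~Akaho, ``Reconsidering dependency networks from an information geometry perspective,'' arXiv:2107.00871, 2021.
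\bibitem{yang} Y.~Yang, ``Mixing strategies for density estimation,'' \emph{Ann. Statist.}, vol.~28, 2000.
\bibitem{catoni} O.~Catoni, \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{vovk} V.~Vovk, ``Defensive forecasting for optimal prediction with expert advice,'' arXiv:0708.1503, 2007.
\bibitem{chernov} A.~Chernov and V.~Vovk, ``Prediction with expert evaluators' advice,'' ALT, 2009.
\bibitem{farina} G.~Farina and J.~C.~Perdomo, ``Defensive generation,'' arXiv:2602.21390, 2026.
\bibitem{blum} A.~Blum and Y.~Mansour, ``From external to internal regret,'' \emph{JMLR}, vol.~8, 2007.
\bibitem{zhang} B.~H.~Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm, ``Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games,'' NeurIPS, 2024.
\bibitem{hkrr} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum, ``Multicalibration: Calibration for the (computationally-identifiable) masses,'' ICML, 2018.
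\bibitem{omni} P.~Gopalan, A.~Kalai, O.~Reingold, V.~Sharan, and U.~Wieder, ``Omnipredictors,'' arXiv:2109.05389, 2021.
\bibitem{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' FOCS, 2017.
\bibitem{shamir} O.~Shamir, ``Distribution-specific hardness of learning neural networks,'' \emph{JMLR}, vol.~19, 2018.
\bibitem{kearns} M.~Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{szorenyi} B.~Sz\"or\'enyi, ``Characterizing statistical query learning: Simplified notions and proofs,'' ALT, 2009.
\bibitem{meckes} E.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\end{thebibliography}

\end{document}
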